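# Order reduction in $H_\infty$ output feedback design: NP-hardness of saving $n^\varepsilon$ states, and undecidability for identical plants

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solvable $H_\infty$ control problem of order $n$ has a controller of order $n$. Lowering the order amounts to making two matrices, each subject to a linear matrix inequality, inverse to each other on a large subspace. We show that, for every $\varepsilon>0$, it is NP-hard to distinguish plants that admit a static controller from plants whose controllers all have order greater than $n-n^\varepsilon$. Here the data are rational numbers in binary, and the norm bound may not be relaxed. We also consider $N$ identical, uncoupled copies of a plant under one controller. Using $\mathrm{MIP}^*=\mathrm{RE}$, we show that the existence of a static $H_\infty$ controller for some $N$ is undecidable. Moreover, the asymptotic number of controller states per copy cannot be computed to within any computable error $o(n)$.

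*Keywords:* Fixed order control; Static output feedback; $H_\infty$ control; Linear matrix inequality; Inapproximability; Undecidability

## 1. Main results

Let $L_1,L_2$ be affine maps from real symmetric $n\times n$ matrices to real symmetric matrices. Fu and Luo [7] proved that it is NP-hard to decide whether positive definite $X,Y$ exist with

$$L_1(X)<0,\qquad L_2(Y)<0,\qquad XY=I. \tag{1}$$

This paper asks how close one can get to (1) within its convex relaxation

$$L_1(X)<0,\qquad L_2(Y)<0,\qquad \begin{bmatrix}X&I\\ I&Y\end{bmatrix}\ge 0, \tag{2}$$

when $L_1,L_2$ come from an $H_\infty$ control problem and closeness is measured by the rank of $XY-I$.

The question is the central one of reduced order design. Call a controller *admissible* if it stabilizes the plant internally and makes the closed-loop $H_\infty$ norm less than one. A solution of (2) yields an admissible controller of order $\operatorname{rank}(XY-I)$; see Section 2. Each unit eigenvalue of $XY$ thus saves one state. The min/max method [9], alternating projections [11] and cone complementarity linearization [6] all try to enforce the coupling between $X$ and $Y$. A method of this kind would be valuable even if it could not solve (1), provided that it always found a substantial reduction when one existed.

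Exact feasibility is now well understood. Blondel and Tsitsiklis [3] proved NP-hardness of static stabilization with bounded gains. The bounds were recently removed by Löfberg [18], Ahmadi et al. [1], and Barkai and Shames [2]. Liu [17] proved completeness for the existential theory of the reals. Ghane and Hassibi [10] proved NP-hardness of $H_\infty$ rational approximation at a prescribed degree. To our knowledge, these results do not exclude a polynomial time algorithm that removes half of the states, or even 99% of them, whenever a static controller exists.

Our first theorem excludes this. Throughout, plant data are rational and written in binary. All results hold in both continuous and discrete time.

**Theorem 1.** *Fix $\varepsilon>0$. Given a plant of order $n$, it is NP-hard to distinguish between the following cases:*

(a) *there is an admissible static controller;*

(b) *admissible controllers exist, but all have order greater than $n-n^\varepsilon$.*

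*This holds for stable, minimal plants with two exogenous inputs and two measurements.*

**Corollary 2.** *Consider algorithms that are only required to work on plants with an admissible static controller, that is, on $H_\infty$ instances for which* (1) *is solvable. Unless* $\mathrm P=\mathrm{NP}$, *no polynomial time algorithm always returns an admissible controller of order at most $n-n^\varepsilon$, or a solution of* (2) *with $\dim\ker(XY-I)\ge n^\varepsilon$. Under the exponential time hypothesis, $n^\varepsilon$ can be replaced by $(\log n)^3$.*

For a given plant, (1) is still decidable by quantifier elimination. Our second theorem concerns a version in which the dimension is free. Take $N$ uncoupled copies of the plant, and let one controller read all measurements and drive all control inputs. In (1), this replaces each entry of $X$ and $Y$ by an $N\times N$ block. Let $k_N$ be the least order of an admissible controller for $N$ copies, with $k_N=\infty$ if there is none.

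**Theorem 3.** *Let $\varphi:\mathbb N\to\mathbb N$ be computable, with $\varphi(n)/n\to0$. There is an algorithm that converts a Turing machine into a stable, minimal plant of some order $n$, with one exogenous input and one controlled output, such that:*

(a) *if the machine halts, then $k_N=0$ for some $N$;*

(b) *if it does not halt, then $k_N>\varphi(n)N$ for every $N$.*

*In particular, it is undecidable whether some number of copies of a plant has an admissible static controller. For plants with $k_1<\infty$, the limit of $k_N/N$ cannot be computed to within $\varphi(n)$.*

The limit exists by subadditivity and lies in $[0,n]$. For stabilization alone the corresponding limit is zero, because any number of copies of a minimal plant can be stabilized with at most $n-1$ states in total [5]. So stabilization and $H_\infty$ control behave very differently under replication, although both lead to (1).

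Theorem 1 and Corollary 2 are proved in Section 3. Theorem 3 is proved in Section 4 and relies on the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji et al. [14].

## 2. Controller order vs. the matrix inequalities

A plant of order $n$ and a controller of order $k$ have the form

$$\begin{aligned}
\lambda x&=Ax+B_1w+B_2u, &\qquad \lambda x_c&=A_cx_c+B_cy,\\
z&=C_1x+D_{11}w+D_{12}u, & u&=C_cx_c+D_cy,\\
y&=C_2x+D_{21}w,
\end{aligned}\tag{3}$$

where $\lambda$ denotes differentiation or the forward shift. Write $P_{22}$ for the plant transfer matrix from $u$ to $y$, $K$ for that of the controller, and $T$ for the closed-loop transfer matrix from $w$ to $z$. The link with Section 1 is the following known result.

**Lemma 4** [8, 13]. *From the plant one can form, by linear algebra, affine maps $L_1,L_2$ with the following property. An admissible controller of order at most $k$ exists if and only if* (2) *has a solution with $\operatorname{rank}(XY-I)\le k$.*

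To treat both time domains at once, put $\zeta=1/\lambda$ in discrete time and $\zeta=(1-\lambda)/(1+\lambda)$ in continuous time. Stable transfer matrices are then those without poles in $|\zeta|\le1$. The $H_\infty$ norm is the maximum norm on $|\zeta|=1$, and McMillan degrees are unchanged. Our plants will satisfy $P_{22}(0)=P_{22}(-1)=0$, so that they have the form (3) in either domain.

**Lemma 5.** *Suppose that a controller of order $k$ internally stabilizes a stable plant. Then there is a polynomial $\Delta(\zeta)$ of degree at most $k$ such that:*

(i) *$\Delta$ times any minor of $K$ is a polynomial of degree at most $k$;*

(ii) *$\chi=\Delta\det(I-P_{22}K)$ has no zeros in $|\zeta|\le1$.*

**Proof.** Let $\Delta$ be $\det(\lambda I-A_c)$ multiplied by $\zeta^k$ in discrete time and by $(1+\zeta)^k$ in continuous time. The product of $\det(\lambda I-A_c)$ and a minor of $K$ is a minor of

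$$\begin{bmatrix}\lambda I-A_c&-B_c\\ C_c&D_c\end{bmatrix},$$

so it has degree at most $k$ in $\lambda$. This gives (i).

The closed-loop characteristic polynomial is $\det(\lambda I-A)\det(\lambda I-A_c)\det(I-P_{22}K)$. This gives (ii) except at the point corresponding to $\lambda=\infty$. At that point $\Delta\ne0$, $K$ is finite and $P_{22}=0$. □

## 3. Proof of Theorem 1

We reduce from 3-SAT. The plant consists of a short filter that encodes the formula and a delay line of arbitrary length $S$.

At the $S$th roots of unity, one disturbance is invisible to the controller and uses up almost all of the norm bound. A certain quadratic expression in $K$ must therefore nearly vanish at these points. If the controller has somewhat fewer than $S$ states, that expression is also small inside the disc. On a small circle about the origin, $K$ is almost constant while the filter varies strongly, and a satisfying assignment can be read off.

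Boolean choices are encoded by products of two separately constrained vectors, an idea adapted from [7]. Separated exponents in a $2\times2$ determinant are also used by Liu [17], for static gains.

### 3.1. The plant

Let the formula have $r/2$ variables and $\mu$ clauses. Number the literals $\ell=1,\dots,r$, and write $\bar\ell$ for the negation of $\ell$. Number the positions in the clauses $j=1,\dots,3\mu$. Call $(\ell,j)$ *forbidden* if position $j$ contains $\bar\ell$. Put

$$\alpha_\ell=r+\ell,\qquad \beta_j=5rj,\qquad q=20r\mu .$$

For a small rational $\eta>0$, set $\tau=\eta/\zeta$ and

$$g_\ell=(1+\zeta)\tau^{\alpha_\ell},\qquad h_j=\tau^{\beta_j},\qquad \tilde h_j=(\eta\zeta)^{\beta_j}.$$

On the unit circle, $\tilde h_j$ is the complex conjugate of $h_j$.

We form two lists of Laurent polynomials in $\zeta$. The list $\mathcal F$ contains $g_\ell-g_{\bar\ell}$ for each unnegated literal $\ell$. The list $\mathcal G$ contains:

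- the constant $1$ and all $g_\ell$, $\tilde h_j$ and $g_\ell\tilde h_j$;
- $g_\ell h_j$ for each pair $(\ell,j)$ that is not forbidden;
- $h_j-h_{j'}$, where $j'$ is the first position of a clause and $j$ is another position of that clause.

Let $m$ be the total length of the lists. Define the $1\times m$ rows $F=(\mathcal F,0)$ and $G=(0,\mathcal G)$, and put

$$b_*=\sum_{\ell\text{ negated}}g_\ell,\qquad d_*=\sum_{j\text{ first in its clause}}h_j .$$

All powers of $\zeta$ in $F,G,b_*,d_*$ lie in $[-q,q]$, and those in $F$ and $b_*$ are negative.

We take $\eta=(2m)^{-c}$, where the absolute integer constant $c$ is large enough for the estimates below. In particular, $\eta\le1/(12m)$.

For an integer $S>4q$, put $\theta=\zeta^S$. The plant has $u\in\mathbb R^m$ and is given by

$$\begin{aligned}
y_1&=\theta\,(w_1+Fu+b_*w_2)-w_1, &\qquad y_2&=w_2,\\
z_1&=\zeta^q(w_1+Gu+d_*y_1), & z_2&=u/(6m).
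\end{aligned}\tag{4}$$

The equation for $y_1$ is a polynomial filter of degree $S$ with one output. The equation for $z_1$ is such a filter of degree at most $2q$, with inputs $w_1,u,y_1$. Hence the plant is stable and its McMillan degree satisfies

$$S\le n\le S+2q. \tag{5}$$

The only nonzero row of $P_{22}$ is $\theta F$, which vanishes at $0$ and $-1$.

For a controller $u=K_1y_1+K_2y_2$, define the scalar functions

$$a=FK_1,\qquad b=FK_2+b_*,\qquad d=GK_1+d_*,\qquad e=GK_2. \tag{6}$$

Then $\det(I-P_{22}K)=1-\theta a$, and in closed loop

$$y_1=\frac{(\theta-1)w_1+\theta bw_2}{1-\theta a},\qquad z_1=\zeta^q(w_1+dy_1+ew_2). \tag{7}$$

### 3.2. Existence of controllers

**Lemma 6.** *The plant* (4) *has a stabilizing controller with $\|T\|_\infty\le1$. If the formula is satisfiable, it has a static one.*

**Proof.** Take a satisfying assignment. Let $\mathcal J$ contain one position with a true literal from each clause. There is a constant $K$, with entries in $[-1,1]$, for which

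$$a=0,\qquad b=\sum_{\ell\text{ true}}g_\ell,\qquad d=\tfrac12+\sum_{j\in\mathcal J}(h_j+\tilde h_j),\qquad e=-db .$$

The last equation can be met because no forbidden pair occurs in $db$. Since $a=0$, the closed loop has the same poles as the plant and is stable.

On the unit circle, $d$ is real, $\frac13\le d\le\frac23$ and $|b|\le\frac12$. Also $\|K\|\le2m$, so $|z_2|^2\le|y|^2/9$. Put $v=bw_2$ and $\omega=d/(1-d)\le2$. By (7),

$$\zeta^{-q}z_1=(1-d)(w_1-\omega v)+d\,\theta(w_1+v).$$

The two points in this convex combination differ by $y_1+\omega v$. Therefore

$$\begin{aligned}
|z_1|^2&=(1-d)|w_1-\omega v|^2+d|w_1+v|^2-d(1-d)|y_1+\omega v|^2\\
&=|w_1|^2+\omega|v|^2-d(1-d)|y_1+\omega v|^2\\
&\le|w_1|^2+3|v|^2-\tfrac19|y_1|^2 .
\end{aligned}$$

The last line uses $d(1-d)\ge\frac29$ and $|y_1+\omega v|^2\ge\frac12|y_1|^2-4|v|^2$. It follows that $|z|^2\le|w_1|^2+(\frac34+\frac19)|w_2|^2\le|w|^2$.

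For an arbitrary formula, let $\mathcal J$ consist of the first positions and define $d$ as before. Take $a=0$, $b=b_*$ and $e=-\theta db_*$. This $e$ is a polynomial in $\zeta$, bounded by one on the circle. A stable dynamic controller can supply it through the entry $1$ of $G$. Then

$$|z_1|^2\le|w_1|^2-\tfrac29|(\theta-1)w_1|^2,\qquad |y|^2\le2|(\theta-1)w_1|^2+\tfrac32|w_2|^2,$$

and again $|z|\le|w|$. □

### 3.3. The lower bound on the order

Put $\delta=\eta^{4q+2}\,16^{-2S-1}$.

**Lemma 7.** *If a controller of order $k<S-3q$ stabilizes* (4) *with $\|T\|_\infty\le1+\delta$, then the formula is satisfiable.*

**Proof.** With the notation (6), let

$$H=(1-a)e+db .$$

*Step 1: $H$ is small on $|\zeta|=\eta$.* Take $\Delta$ and $\chi=\Delta(1-\theta a)$ from Lemma 5. The part of $db-ae$ that is quadratic in $K$ equals

$$(GK_1)(FK_2)-(FK_1)(GK_2).$$

By the Cauchy–Binet formula, this is a combination of $2\times2$ minors of $K$. So $\Delta d$, $\Delta e$ and $\Delta(db-ae)$ are Laurent polynomials with powers in $[-2q,k+q]$. In particular,

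$$W=\zeta^{2q}\Delta H$$

is a polynomial of degree at most $k+3q<S$.

By (7), the first row of $T$ has the entries

$$T_{11}=\zeta^q\Big(1+\frac{(\theta-1)\Delta d}{\chi}\Big),\qquad T_{12}=\zeta^q\,\frac{\Delta e+\theta\Delta(db-ae)}{\chi}.$$

At an $S$th root of unity, $\theta=1$ and $\chi\ne0$. Hence $|T_{11}|=1$ and $|T_{12}|=|W/\chi|$ there. Since $|T_{11}|^2+|T_{12}|^2\le(1+\delta)^2$, we get $|W|\le2\sqrt\delta\,|\chi|$ at all $S$ roots of unity.

The polynomial $\chi$ has degree at most $2S$ and no zeros in the closed disc. Factoring it as $\chi(0)\prod(1-c_i\zeta)$ with $|c_i|<1$ gives

$$|\chi|\le4^S|\chi(0)|\ \text{ on }|\zeta|=1,\qquad |\chi|\ge4^{-S}|\chi(0)|\ \text{ on }|\zeta|\le\tfrac12 .$$

Because $\deg W<S$, discrete Fourier inversion bounds each coefficient of $W$ by $2\sqrt\delta\,4^S|\chi(0)|$. On $|\zeta|\le\frac12$, $|W|$ is at most twice this number. Consequently,

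$$\Big|\frac{H}{1-\theta a}\Big|=\frac{|W|}{\eta^{2q}|\chi|}\le4\sqrt\delta\,16^S\eta^{-2q}=\eta\qquad\text{on }|\zeta|=\eta. \tag{8}$$

*Step 2: $K$ is almost constant on $|\zeta|=\eta$.* From now on, $O(\cdot)$ hides a factor bounded by a fixed polynomial in $m$. This polynomial is independent of $\eta$, $S$ and the controller.

Let $U$ and $V$ be the closed-loop transfer matrices from $w$ to $u$ and from $w$ to $y$, so that $U=KV$. The output $z_2$ and the maximum principle give $\|U\|\le12m$ in the disc. By the Schwarz lemma, $U=U(0)+O(\eta)$ on $|\zeta|=\eta$.

On this circle $|\tau|=1$, so $F,G,b_*,d_*$ are $O(1)$, while $|\theta|\le\eta$. By (4),

$$V=\begin{bmatrix}\theta-1&\theta b_*\\0&1\end{bmatrix}+\begin{bmatrix}\theta FU\\0\end{bmatrix}=\operatorname{diag}(-1,1)+O(\eta).$$

Hence

$$K=K^0+O(\eta),\qquad K^0=U(0)\operatorname{diag}(-1,1),$$

where $K^0$ is real, constant and $O(1)$. In particular $\theta a=O(\eta)$, and (8) gives $H=O(\eta)$.

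*Step 3: recovery of an assignment.* On $|\zeta|=\eta$ we have $g_\ell=\tau^{\alpha_\ell}+O(\eta)$ and $\tilde h_j=O(\eta)$. In (6), replace $K$ by $K^0$, $g_\ell$ by $\tau^{\alpha_\ell}$, and $\tilde h_j$ by zero. This yields polynomials $a^0,b^0,d^0,e^0$ in $\tau$, with coefficients $O(1)$, such that

$$H^0=(1-a^0)e^0+d^0b^0=O(\eta)\qquad\text{on }|\tau|=1 .$$

By Cauchy's estimate, every coefficient of $H^0$ is $O(\eta)$.

The definitions of $\mathcal F$ and $b_*$ give

$$a^0=\sum_\ell a_\ell\tau^{\alpha_\ell},\qquad b^0=\sum_\ell b_\ell\tau^{\alpha_\ell},\qquad b_\ell+b_{\bar\ell}=1 .$$

The exponents in $d^0$ and $e^0$ are $0$, the $\alpha_\ell$, the $\beta_j$, and the sums $\alpha_\ell+\beta_j$ for pairs that are not forbidden. Let $d_j$ and $e_j$ be their coefficients at $\tau^{\beta_j}$. The definitions of $\mathcal G$ and $d_*$ show that the three $d_j$ of each clause sum to one.

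Every exponent in $H^0$ is a multiple of $5r$ plus a sum of zero, one or two $\alpha_\ell$. These sums lie in the disjoint ranges $\{0\}$, $(r,2r]$ and $(2r,4r]$. Thus the coefficient of $\tau^{\beta_j}$ in $H^0$ is $e_j$. For a forbidden pair $(\ell,j)$, the coefficient of $\tau^{\alpha_\ell+\beta_j}$ is $d_jb_\ell-a_\ell e_j$. It follows that $d_jb_\ell=O(\eta)$ for such pairs. By the choice of $\eta$,

$$|d_jb_\ell|<\tfrac16\qquad\text{for every forbidden }(\ell,j).$$

Declare $\ell$ true when $b_\ell>\frac12$. This is consistent because $b_\ell+b_{\bar\ell}=1$; any remaining variables are set arbitrarily. Each clause has a position $j$ with $d_j\ge\frac13$. If that position contains $\ell$, then $(\bar\ell,j)$ is forbidden. Hence $|b_{\bar\ell}|<\frac12$ and $\ell$ is true. □

**Proof of Theorem 1.** We may assume that $1/\varepsilon$ is an integer. Take $S=(5q)^{1/\varepsilon}+1$ and divide $z$ in (4) by $1+\delta$. A minimal rational realization of this plant can be computed in time polynomial in $S$ and the size of the formula.

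By Lemma 6, the plant always has an admissible controller, and it has a static one if the formula is satisfiable. If the formula is unsatisfiable, Lemma 7 and (5) show that every admissible controller has order at least

$$S-3q\ge n-5q>n-n^\varepsilon. \qquad\square$$

**Proof of Corollary 2.** Run the proposed algorithm on the plant above, stopping it at its time bound, and check its output. Stability and the norm bound can be checked in polynomial time by Routh and Sturm tests. The inequalities (2) and the rank can be checked by elimination. By Theorem 1 and Lemma 4, the check succeeds exactly when the formula is satisfiable.

For the last claim, assume that every variable occurs in the formula, so that $q=O(\mu^2)$. Choose $S=2^{O(q^{1/3})}$ with $S>4q$ and $(\log S)^3>5q$. The same procedure then decides 3-SAT in time $2^{O(\mu^{2/3})}$. By the sparsification lemma [12], this contradicts the exponential time hypothesis. □

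## 4. Proof of Theorem 3

### 4.1. Nonlocal games

A *game* consists of finite sets of questions and answers, a probability distribution $\pi$ on pairs of questions, and a set of losing tuples $(x,y,a,b)$. Here $a$ answers $x$ and $b$ answers $y$. We discard tuples with $\pi(x,y)=0$.

A *strategy* is a family of orthogonal projections $\Pi_{xa}$ on some $\mathbb C^N$, with $\sum_a\Pi_{xa}=I$ for each $x$. Its *loss* is

$$\sum_{(x,y,a,b)\text{ losing}}\pi(x,y)\,N^{-1}\operatorname{tr}(\Pi_{xa}\Pi_{yb}).$$

We use $\mathrm{MIP}^*=\mathrm{RE}$ [14] in the following form, which is contained in [4, Theorem 1.1].

**Lemma 8.** *From a Turing machine one can compute a game with the following property. If the machine halts, some strategy has loss zero. Otherwise every strategy has loss at least $\frac12$.*

Introduce one index for each pair $(x,a)$, and a partner index for its complementary projection. Number all indices $1,\dots,r$. Consider the following relations on matrices $\Pi_i$.

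- *Linear relations* $\sum_{i\in\mathcal I}\Pi_i=c_0I$. We take $c_0=1$ when $\mathcal I$ is a pair of partners or the set of all answers to one question. We take $c_0=0$ and $\mathcal I=\{(x,a)\}$ when $(x,x,a,a)$ is losing.
- *Product relations* $\Pi_i\Pi_j=0$ with $i>j$. These are imposed when $i,j$ are partners, answer the same question, or form a losing tuple.

A strategy of loss zero satisfies all these relations. By doubling $N$, we may take its projections to be real.

### 4.2. Norm tests

Let $K=(K_{ij})$ be an $r\times r$ array of complex $N\times N$ blocks. A *test* is given by $c\in\mathbb Q$, vectors $l,\rho\in\mathbb Q^r$, a strictly lower triangular $M\in\mathbb Q^{r\times r}$, and a tolerance. Its value is

$$\Phi(K)=c+l^{\mathsf T}K(I-MK)^{-1}\rho, \tag{9}$$

where scalars act as multiples of $I_N$. The array *passes* if the inverse exists and $\|\Phi(K)\|$ is less than the tolerance. For a rational $0<\gamma<\frac12$, we use these tests:

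1. $K_{ij}$ for $i\ne j$, with tolerance $\gamma$;
2. $2K_{ii}-I$, with tolerance $1+\gamma$;
3. $\sum_{i,j\in\mathcal I}K_{ij}-c_0I$ for each linear relation, with tolerance $\gamma$;
4. $K_{ij}+K_{ii}(I-K_{ji})^{-1}K_{jj}$ for each product relation, with tolerance $\gamma$.

The first three kinds have $M=0$. The last has $l=e_i$, $\rho=e_j$ and $M=e_ie_j^{\mathsf T}$, where the $e_i$ are coordinate vectors. Number the tests $t=1,\dots,J$.

**Lemma 9.** *One can compute $\gamma$ from the game so that the following holds for every $N$. Suppose that $K^{(t)}$ passes test $t$ for $t=1,\dots,J$, and that any two of these arrays differ by a matrix of rank at most $\gamma^2N$. Then some strategy has loss less than $\frac12$.*

**Proof.** Below, $\kappa$ denotes constants computable from $r$ alone. Write $Z\approx Z'$ if $Z-Z'$ is the sum of a matrix of norm at most $\kappa\gamma$ and a matrix of rank at most $\kappa\gamma^2N$.

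Let $Q_i$ be the $(i,i)$ block of the array that passes the test of the second kind for $i$. Then $\|Q_i\|\le2$. In every array, $K_{ii}\approx Q_i$ and $K_{ij}\approx0$ for $i\ne j$.

If two invertible matrices differ by a matrix of a given rank, so do their inverses. Hence $(I-K_{ji})^{-1}\approx I$ in a test of the fourth kind. The tests of the third and fourth kinds now show that the $Q_i$ satisfy every relation with $\approx$ in place of equality.

Let $\|Z\|_2^2=N^{-1}\operatorname{tr}Z^*Z$. The error in each relation has operator norm at most $\kappa$, and therefore so does its low-rank part. The error is thus at most $\kappa\gamma$ in $\|\cdot\|_2$.

The relations for partners give $\|Q_i^2-Q_i\|_2\le\kappa\gamma$. For $Z=2Q_i-I$, we have $\|Z\|<1+\gamma$ and $\|Z^2-I\|_2\le\kappa\gamma$. Hence

$$\|Z-Z^*\|_2^2=2\|Z\|_2^2-2N^{-1}\operatorname{Re}\operatorname{tr}Z^2\le\kappa\gamma .$$

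So the Hermitian matrices $H_i=(Q_i+Q_i^*)/2$ are idempotent and satisfy all the relations, up to errors of $\kappa\sqrt\gamma$ in $\|\cdot\|_2$.

We finish with a standard rounding argument; compare [16]. For each question $x$, go through the answers in turn. Let $E$ project onto the orthogonal complement of the projections already chosen for $x$. Take $\Pi_{xa}$ to be the spectral projection of $EH_{xa}E$ for eigenvalues above $\frac12$. For the last answer, take $\Pi_{xa}=E$.

Inductively, the product relations give $\|EH_{xa}E-H_{xa}\|_2\le\kappa\sqrt\gamma$. The distance of a real number $s$ from $\{0,1\}$ is at most $2|s^2-s|$. Hence $\|\Pi_{xa}-H_{xa}\|_2\le\kappa\sqrt\gamma$. For the last answer, this bound follows from the linear relation. The resulting strategy has loss at most $\kappa\sqrt\gamma$, which is below $\frac12$ for a computable $\gamma$. □

### 4.3. The plant

Divide $c$ and $l$ in each test by its tolerance, so that all tolerances equal one. Put $\xi_t=(1-\mathrm it)/(1+\mathrm it)$.

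By interpolation, there are polynomials $c(\xi),l(\xi),\rho(\xi),M(\xi)$ with rational coefficients that equal the data of test $t$ at $\xi_t$ and $\bar\xi_t$, and vanish at $0$ and $-1$. We can take $M(\xi)$ strictly lower triangular. Let $\Phi(\xi,K)$ denote (9) with these data.

With $s=(1-\xi)/(1+\xi)$, define

$$f=\sum_{t=1}^J\frac{s}{s^2+t^2},\qquad \psi=\frac f{1+f}.$$

The function $f$ has positive real part in the disc and is imaginary on the circle, apart from its poles. So $\psi$ is stable, equals one at the points $\xi_t,\bar\xi_t$, and has modulus less than one elsewhere on the circle.

For a positive integer $\sigma$, consider the stable plant

$$z=\psi(\xi)^\sigma\big(c(\xi)w+l(\xi)^{\mathsf T}u\big),\qquad y=\rho(\xi)w+M(\xi)u. \tag{10}$$

The closed loop of $N$ copies is $\psi^\sigma\Phi(\xi,K)$.

**Lemma 10.** *One can compute $\sigma$ from the game so that the following holds. If real orthogonal projections $\Pi_i$ of size $N$ satisfy all the relations, then $K=\operatorname{diag}(\Pi_1,\dots,\Pi_r)$ is admissible for $N$ copies of* (10).

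**Proof.** The matrix $M(\xi)K$ is strictly block triangular, so $\det(I-MK)=1$ and the closed loop is stable. Moreover,

$$(I-MK)^{-1}=\sum_{i<r}(MK)^i .$$

Since $\|K\|\le1$, both $\Phi(\xi,K)$ and its derivative in $\xi$ have computable bounds on the circle. These bounds are independent of $N$ and of the projections.

At each $\xi_t$ and $\bar\xi_t$, we have $\|\Phi\|\le1/(1+\gamma)$. Hence $\|\Phi\|<1$ on computable arcs about these points. Outside the arcs, $|\psi|$ has a computable upper bound below one, and a sufficiently large $\sigma$ makes $\|\psi^\sigma\Phi\|<1$ there too. □

**Proof of Theorem 3.** Let $n_0$ be the McMillan degree of (10). Search for an odd $R$ with $\varphi(Rn_0)\le\gamma^2R$; one exists because $\varphi(n)=o(n)$. Substitute $\xi=\zeta^R$ in (10) and take a minimal realization. This plant is stable, has order $n=Rn_0$, and satisfies $P_{22}(0)=P_{22}(-1)=0$.

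The substitution preserves admissibility of static controllers. So Lemmas 8 and 10 give (a).

For (b), suppose that $N$ copies have an admissible controller of order $k\le\varphi(n)N\le\gamma^2RN$. Admissibility is an open condition. After a small change in $A_c$, we may therefore write

$$K(\zeta)=D_0+\zeta C_0(I-\zeta A_0)^{-1}B_0,$$

where $A_0$ is $k\times k$ and has no eigenvalue on the unit circle. Then $K(\zeta)$ passes test $t$ whenever $\zeta^R=\xi_t$.

We apply the usual lifting of a discrete-time system [15]. Let $\Gamma_h$ be the Taylor coefficients of $K$, with $\Gamma_h=0$ for $h<0$. For $0\le p,p'<R$, define

$$\widehat K(\xi)_{pp'}=\Gamma_{p-p'}+\xi\,C_0A_0^{p}(I-\xi A_0^R)^{-1}A_0^{R-1-p'}B_0 . \tag{11}$$

Any two values of $\widehat K$ differ by a matrix of rank at most $k$.

The power series of (11) is $\sum_{h\ge0}\Gamma_{p-p'+hR}\,\xi^h$. This gives the identity

$$\sum_{p'}\widehat K(\zeta^R)_{pp'}\,\zeta^{-p'}=\zeta^{-p}K(\zeta).$$

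As $\zeta$ runs over the $R$th roots of $\xi_t$, the vectors $R^{-1/2}(\zeta^{-p})_p$ form an orthonormal basis of $\mathbb C^R$. So a unitary change of basis in the index $p$ turns $\widehat K(\xi_t)$ into the direct sum of the corresponding $K(\zeta)$.

Regarded as an $r\times r$ array of $RN\times RN$ blocks, $\widehat K(\xi_t)$ therefore passes test $t$. Lemma 9, applied in dimension $RN$, gives a strategy with loss less than $\frac12$. By Lemma 8, the machine halts. This proves (b), and undecidability follows.

Finally, suppose that $\lim k_N/N$ could be computed to within $\varphi(n)$ whenever $k_1<\infty$. Apply the construction with $2\varphi+1$ in place of $\varphi$, and first decide whether (2) is feasible for one copy.

If it is not, then it is infeasible for every $N$, since the diagonal blocks of a solution for $N$ copies solve it for one copy. The machine then does not halt. If it is feasible, the limit is $0$ when the machine halts and at least $2\varphi(n)+1$ otherwise. We could thus decide the halting problem. □

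## 5. Conclusion

Unless $\mathrm P=\mathrm{NP}$, no polynomial time method can guarantee to improve on the full order $H_\infty$ controller by $n^\varepsilon$ states, even when all $n$ states can be removed. For an unspecified number of identical plants, the existence of a static controller is undecidable, and the asymptotic order per copy is not computable.

Both reductions use small performance margins. In Theorem 1 the margin $\delta$ is exponentially small, so the theorem does not exclude good order reduction when the norm bound is relaxed by a fixed percentage. It also makes no claim about stabilization alone or about $H_2$ control. We do not know whether the gap in Theorem 3 can be widened to match that of Theorem 1.
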